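\documentclass[10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\begin{document}

\title[When uniform convexity is necessary]
{When uniform convexity is necessary in strong convergence theorems for monotone mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Range condition, strongly monotone, uniform convexity, modulus of smoothness, strong convergence.\\
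{\rm 2020} {\it Mathematics Subject Classification}: 47H05, 47J25, 46B20}

\begin{abstract}
Let $E$ be a reflexive, smooth and strictly convex real Banach space with generalized duality mapping $J=J_p$, $1<p\le2$. We study how much convexity is needed for the scheme
$x_{n+1}=J^{-1}(Jx_n-\lambda_n(Ax_n+\theta_n(Jx_n-Jx_1)))$
to converge strongly, for small steps, to a zero of a bounded maximal monotone mapping $A:E\to E^*$. Suppose that $E$ is mixing, that is, it has surjective linear isometries which, together with their inverses, tend weakly to zero. If $E$ is not uniformly convex, then for every choice of null parameter sequences with $\sum\lambda_n=\infty$ we construct such an $A$ with a unique zero and a bounded divergent orbit. It can be taken strongly monotone if $E$ is superreflexive and $\lambda_n\asymp n^{-a}$, $0<a<1$. The parameter conditions of Aibinu and Mewomo suffice for all such $A$ with a zero if and only if the mixing space $E$ is $2$-uniformly convex. For nonincreasing parameters with slowly changing steps and $\sum\lambda_n\theta_n=\infty$, the exact condition in a mixing space is $\rho_{E^*}(\lambda_n)=o(\lambda_n\theta_n)$. We also give a space which is neither mixing nor uniformly convex and in which the scheme converges for all bounded strongly monotone mappings with a zero.
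\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space and let $A:H\to H$ be monotone, that is, $\la x-y,Ax-Ay\ra\ge0$ for all $x,y\in H$. Consider the problem
\begin{equation}\label{prob}
\mbox{find } u \mbox{ such that } Au=0.
\end{equation}
It includes the minimization of a differentiable convex function. The explicit iteration $x_{n+1}=x_n-\lambda_nAx_n$ already fails for a rotation of the plane through a right angle. Bruck \cite{Br} obtained strong convergence by adding a vanishing regularization term, and Reich \cite{Re} studied this method for accretive mappings in Banach spaces.

Now let $E$ be a reflexive, smooth and strictly convex real Banach space. The generalized duality mapping $J=J_p$, determined by $\la x,Jx\ra=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$, is a bijection of $E$ onto $E^*$. A monotone mapping $A:E\to E^*$
\begin{itemize}
\item[(i)] is \emph{bounded} if it maps bounded sets to bounded sets;
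\item[(ii)] is \emph{strongly monotone} of order $m\ge2$ if $\la x-y,Ax-Ay\ra\ge\eta\|x-y\|^m$ for some $\eta>0$ and all $x,y\in E$;
\item[(iii)] satisfies the \emph{range condition} if $J+tA$ is onto for every $t>0$. In our spaces this is the same as maximal monotonicity.
\end{itemize}
For such mappings the regularized iteration takes the form
\begin{equation}\label{scheme}
x_{n+1}=J^{-1}\big(Jx_n-\lambda_n(Ax_n+\theta_n(Jx_n-Jx_1))\big),\qquad n\in\N .
\end{equation}
With $\theta_n=0$ it is the mirror descent method of Nemirovsky and Yudin \cite{NY}. Diop et al.\ \cite{DS} treated that case for strongly monotone mappings in $2$-uniformly convex spaces. Regularized schemes in uniformly convex and uniformly smooth spaces, with parameters tied to the moduli of the space, were studied by Alber and Ryazantseva \cite{AR} and by Chidume and Idu \cite{CI}. Aibinu and Mewomo \cite{AM} used the following asymptotic conditions, which do not mention the space:
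\begin{equation}\label{AM}
\theta_n\downarrow0,\qquad \sum\lambda_n\theta_n=\infty,\qquad
\frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}\to0,\qquad \sum\lambda_n^2<\infty .
\end{equation}
Their Theorem 3.6 asserts that, under \eqref{AM} and for small steps, \eqref{scheme} converges strongly in every uniformly convex and uniformly smooth space when $A$ is bounded, strongly monotone, satisfies the range condition and has a zero. Their Corollary 3.7 asserts the same without strong monotonicity.

These are all sufficient conditions, and they leave open whether the geometry is needed by the iteration or only by the proofs. The closest results in the opposite direction that we know concern different questions. Srebro, Sridharan and Tewari \cite{SST} relate regret bounds in online learning to the existence of \emph{some} uniformly convex function on the space. That is an isomorphic property, and it gives no obstruction for a renorming of a Hilbert space. Bolte and Pauwels \cite{BP} construct a special mirror map in the plane for which mirror descent diverges. In \eqref{scheme}, however, the norm is given, and one fixed mapping $A$ has to cause the divergence.

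Our purpose in this paper is to find the exact geometric conditions in a large class of spaces, which we call \emph{mixing} (Definition \ref{mix}). Among reflexive, smooth and strictly convex spaces, it contains all Banach function spaces on $[0,1]$, all spaces with a $1$-symmetric basis and all spaces $\ell_2(X)$. We take $1<p\le2$, the range in which the Lyapunov function of \cite{AM} is defined. Convergence for small steps is made precise in Definition \ref{solve}. For mixing spaces, and for bounded mappings which satisfy the range condition and have a zero, we prove the following.
\begin{itemize}
\item[(a)] Some choice of null parameter sequences with $\sum\lambda_n=\infty$ works for all monotone mappings if and only if $E$ is uniformly convex. If $E$ is superreflexive and $\lambda_n\asymp n^{-a}$, $0<a<1$, then uniform convexity is necessary even for strongly monotone mappings (Theorem \ref{T1} and Corollary \ref{C1}).
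\item[(b)] All parameters satisfying \eqref{AM} work for all monotone mappings if and only if $E$ is $2$-uniformly convex (Theorem \ref{T2}). Thus \cite[Corollary 3.7]{AM} fails in every uniformly convex and uniformly smooth mixing space which is not $2$-uniformly convex.
\item[(c)] Nonincreasing null parameters with $\sum\lambda_n\theta_n=\infty$ and $\lambda_n-\lambda_{n+1}=O(\lambda_n^2\theta_n)$ work for all monotone mappings if and only if $\rho_{E^*}(\lambda_n)=o(\lambda_n\theta_n)$, where $\rho_{E^*}$ is the modulus of smoothness of $E^*$ (Theorem \ref{T3}).
\end{itemize}
All the counterexamples are gradients of convex functions, and their divergent orbits are bounded. Some hypothesis such as mixing is needed: Theorem \ref{T4} gives a space $X$, not uniformly convex, such that the convergence theorem for strongly monotone mappings holds in $X$ and fails in $\ell_2(X)$.

The idea of the counterexamples is as follows. Where the dual norm is far from smooth, $J$ sends a comparatively wide cone of $E$ into a thin cone of $E^*$. An orbit which is pushed towards this cone jumps over it at each step, and the jumps carry it away from the origin. It then returns along a ray and starts again near another such cone. The isometries allow us to place infinitely many of these excursions on the graph of one convex function.

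\section{Preliminaries}

Throughout, $E$ is a reflexive, smooth and strictly convex real Banach space of dimension at least $2$, $1<p\le2\le m$, $\frac1p+\frac1q=1$ and $J=J_p$. The mappings $J$ and $J^{-1}$ are the G\^ateaux derivatives of $\frac1p\|\cdot\|^p$ on $E$ and of $\frac1q\|\cdot\|^q$ on $E^*$. We write
\[
\rho(\tau)=\rho_{E^*}(\tau)=\sup\Big\{\frac{\|v+\tau w\|+\|v-\tau w\|}2-1:\ v,w\in E^*,\ \|v\|=\|w\|=1\Big\}.
\]
For $\tau>0$ we have $0<\rho(\tau)\le\tau$, and $\rho(\tau)/\tau$ is nondecreasing. A norm is $m$-\emph{uniformly convex} if its modulus of convexity is at least $c\eps^m$ for some $c>0$. By Pisier \cite{Pi}, every superreflexive space has such an equivalent norm for some $m$.

\begin{definition}\label{mix}
$E$ is \emph{mixing} if there are surjective linear isometries $U_k$ of $E$ such that $U_kx\rightharpoonup0$ and $U_k^{-1}x\rightharpoonup0$ for every $x\in E$.
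\end{definition}

In a reflexive Banach function space on $[0,1]$, such as $L_s$ or a reflexive Orlicz space, take multiplication by the Rademacher functions. In $\ell_s(X)$, $1<s<\infty$, or in a reflexive space with a $1$-symmetric basis, let $U_k$ exchange the coordinates $j$ and $j+k$ for all $j\le k$. In $W^{1,s}(\R^d)$, take translations.

\begin{definition}
We denote by $\M$ the class of bounded monotone mappings $A:E\to E^*$ which satisfy the range condition and have a zero. The class $\cS_m$ consists of those $A\in\M$ which are strongly monotone of order $m$. The class $\cS_J$ consists of those $A\in\M$ for which $A-\nu J$ is monotone for some $\nu>0$.
\end{definition}

For gradients, the last condition is relative strong convexity \cite{LFN}; compare also \cite{HPT}. Members of $\cS_m$ and $\cS_J$ have exactly one zero. We use the Lyapunov function (see Alber \cite{Al} for $p=2$)
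\[
D(y,x)=\tfrac1p\|y\|^p-\la y,Jx\ra+\tfrac1q\|Jx\|^q\ge0 .
\]
It is coercive in $x$ and satisfies
\begin{equation}\label{three}
\la x-y,Jx-Jz\ra=D(y,x)+D(x,z)-D(y,z).
\end{equation}
In particular $D(y,x)\le\la x-y,Jx-Jy\ra\le C\|x-y\|$ on bounded sets. Two known results will be used.

\begin{lemma}\label{Fig}
{\rm Lindenstrauss and Tzafriri \cite[Section 1.e]{LT}, Figiel \cite{Fi}.}
$E$ is uniformly convex if and only if $\rho(\tau)=o(\tau)$ as $\tau\to0$. It is $2$-uniformly convex if and only if $\rho(\tau)=O(\tau^2)$. There is an absolute constant $L\ge1$ such that $\rho(c\tau)\le Lc^2\rho(\tau)$ for all $c\ge1$ and $\tau>0$.
\end{lemma}

\begin{lemma}\label{Xu}
{\rm Xu \cite{Xu}.}
If $E$ is uniformly convex and $R,\eps>0$, then $D(y,x)$ is bounded away from zero for $\|x\|,\|y\|\le R$, $\|x-y\|\ge\eps$. If a norm $|\cdot|$ is $m$-uniformly convex, then
$|x|^m+|y|^m-2\big|\frac{x+y}2\big|^m\ge c|x-y|^m$ for some $c>0$ and all $x,y$.
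\end{lemma}

\section{Main Results}

We begin with the definitions and lemmas on which the theorems rest.

\begin{definition}\label{solve}
By \emph{parameters} we mean null sequences $\lambda_n\in(0,1)$ and $\theta_n\in[0,1)$ with $\sum\lambda_n=\infty$. For $\gamma\in(0,1]$, a $\gamma$-\emph{orbit} is a sequence generated by \eqref{scheme} with $\gamma\lambda_n$ in place of $\lambda_n$.
\begin{itemize}
\item[(i)] The parameters \emph{solve} $A$ if for each $R>0$ there is $\gamma_0\in(0,1]$ such that every $\gamma$-orbit with $\gamma\le\gamma_0$ and $\|x_1\|\le R$ converges strongly to a zero of $A$.
\item[(ii)] $A$ \emph{defeats} the parameters if for every rational $\gamma\in(0,1]$ there is a $\gamma$-orbit with $\|x_1\|\le1$ and
\[
0=\liminf_{n\to\infty}\|x_n\|<\limsup_{n\to\infty}\|x_n\|<\infty .
\]
\end{itemize}
\end{definition}

The conditions \eqref{AM} are unchanged when $\lambda_n$ is multiplied by $\gamma$. The smallness requirement in \cite{AM} is met for all small $\gamma$, uniformly for $x_1$ in a bounded set. So it does not exclude an example as in (ii).

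We first prove the sufficient conditions, which need neither mixing nor uniform smoothness. Part (a) is the usual Lyapunov argument. Part (b) uses weighted averages as in Passty \cite{Pa}. It makes no use of the third condition in \eqref{AM}; for differential inclusions in Hilbert spaces, the corresponding condition was removed by Cominetti, Peypouquet and Sorin \cite{CPS}.

\begin{lemma}\label{suff}
{\rm(a)} If $E$ is uniformly convex, then any parameters solve every $A\in\cS_m\cup\cS_J$.

{\rm(b)} Let $\theta_n$ be nonincreasing with $\sum\lambda_n\theta_n=\infty$. If $\rho(\lambda_n)=o(\lambda_n\theta_n)$ or $\sum\rho(\lambda_n)<\infty$, then the parameters solve every $A\in\M$.
\end{lemma}

\begin{proof}
Let $v=Jx$, $\|v\|,\|u\|\le R$ and $0<\lambda\le1$. If $v\ne0$, then $\|v+\lambda u\|\ge\|v\|+\lambda\la x/\|x\|,u\ra$, and so
\[
\|v-\lambda u\|-\|v\|\le-\lambda\la x/\|x\|,u\ra+2\|v\|\rho(R\lambda/\|v\|).
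\]
Since $q\ge2$, Lemma \ref{Fig} gives $\|v\|^q\rho(R\lambda/\|v\|)\le LR^q\rho(\lambda)$, and also $\lambda^2=O(\rho(\lambda))$. Taylor's formula for $t^q/q$ now yields, for every $y\in E$ and also when $v=0$,
\begin{equation}\label{step}
D\big(y,J^{-1}(Jx-\lambda u)\big)\le D(y,x)-\lambda\la x-y,u\ra+C_R\,\rho(\lambda).
\end{equation}
The hypotheses of (b) imply $\liminf\rho(\lambda_n)/\lambda_n=0$, so $E$ is uniformly convex in both cases.

{\bf Part 1:} Boundedness. Fix a zero $z$ and $R>0$. Put $M=\sup_{\|x\|\le R}D(z,x)$, $d_n=D(z,x_n)$ and $\alpha_n=\gamma\lambda_n\theta_n$. As long as $d_n\le M+2$, \eqref{three} and \eqref{step} give
\begin{equation}\label{rec}
d_{n+1}\le(1-\alpha_n)d_n+\alpha_nM-\gamma\lambda_n\la x_n-z,Ax_n\ra+e_n,\qquad e_n=C\rho(\gamma\lambda_n),
\end{equation}
with $C$ independent of $\gamma$ and $x_1$.

In case (a), for each $\eps>0$ there is $c_\eps>0$ such that $\la x-z,Ax\ra\ge c_\eps$ when $\eps\le D(z,x)\le M+2$. For small $\gamma$ we have $e_n\le\min\{1,c_1\}\gamma\lambda_n$ for all $n$. Then $d_{n+1}\le M+2$ if $d_n\le M+1$, and $d_{n+1}\le d_n$ if $M+1<d_n\le M+2$.

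In case (b), use $\rho(\gamma\lambda_n)\le\gamma\rho(\lambda_n)$, together with $\rho(\gamma\lambda_n)=o(\gamma)$ for each fixed $n$. For small $\gamma$, either $e_n\le\alpha_n$ for all $n$ or $\sum e_n\le1$. Each alternative gives $d_n\le M+1$ by induction.

{\bf Part 2:} Convergence. In case (a), let $\eps>0$. For large $n$, \eqref{rec} gives $d_{n+1}\le d_n-c_\eps\gamma\lambda_n/2$ if $d_n\ge\eps$, and $d_{n+1}\le2\eps$ otherwise. Hence $d_n\to0$, and $x_n\to z$ by Lemma \ref{Xu}.

In case (b), note first that
\begin{equation}\label{minty}
A^{-1}0=\{x:\ \la x-y,Ay\ra\le0\mbox{ for all }y\in E\}.
\end{equation}
For the nontrivial inclusion, take $y$ with $Jy+Ay=Jx$ and use the strict monotonicity of $J$. Put $P_{k,n}=\prod_{i=k+1}^n(1-\alpha_i)$ and $\bar x_n=\sum_{k\le n}\alpha_kP_{k,n}x_k$. We have $\alpha_kP_{k,n}=P_{k,n}-P_{k-1,n}$, and $P_{k,n}\to0$ for fixed $k$. Therefore
\begin{equation}\label{weights}
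\sum_{k\le n}\alpha_kP_{k,n}\to1,\qquad\sum_{k\le n}\theta_k\alpha_kP_{k,n}\to0,\qquad\sum_{k\le n}P_{k,n}e_k\to0 .
\end{equation}
For $y\in E$, monotonicity and \eqref{step} give
\[
\gamma\lambda_k\la x_k-y,Ay\ra\le D(y,x_k)-D(y,x_{k+1})+C_y\alpha_k+e_k .
\]
Multiply by $\theta_kP_{k,n}$ and sum by parts. Since $\theta_kP_{k,n}-\theta_{k-1}P_{k-1,n}\le\theta_k\alpha_kP_{k,n}$, it follows from \eqref{weights} that $\limsup\la\bar x_n-y,Ay\ra\le0$. By \eqref{minty}, all weak cluster points of $\bar x_n$ are zeros.

Now let $z$ minimize $D(\cdot,x_1)$ on the closed convex set $A^{-1}0$. Then $\la y-z,Jx_1-Jz\ra\le0$ for every zero $y$. By \eqref{three} and \eqref{step},
\[
D(z,x_{n+1})\le(1-\alpha_n)D(z,x_n)+\alpha_n\la x_n-z,Jx_1-Jz\ra+e_n .
\]
Iterating, we get $\limsup D(z,x_{n+1})\le\limsup\la\bar x_n-z,Jx_1-Jz\ra\le0$. Hence $x_n\to z$.
\end{proof}

We turn to the counterexamples. They are assembled from finite pieces of orbits which satisfy strict convex interpolation inequalities (for the use of such inequalities in worst-case analysis, see \cite{THG}).

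\begin{definition}\label{block}
Let parameters be given. Put $\lambda_0=\lambda_1$ and $\nu_0=\min_n(1/\lambda_n-1)>0$.
\begin{itemize}
\item[(i)] A \emph{reference function} is a convex, G\^ateaux differentiable $g:E\to[0,\infty)$ which is bounded on bounded sets, is invariant under all surjective linear isometries, and satisfies $g(0)=0$ and $\la x,\nabla g(x)\ra<\nu_0\|x\|^p$ for $0<\|x\|\le1$. The choice $g=0$ is allowed.
\item[(ii)] Two triples $(z,a,F)$, $(z',a',F')$ in $E\times E^*\times\R$ are \emph{compatible} if
\begin{equation}\label{comp}
F'-F-\la z'-z,a\ra>g(z')-g(z)-\la z'-z,\nabla g(z)\ra
\end{equation}
and the same holds with the triples exchanged.
\item[(iii)] Given $z_N,\dots,z_{N'}\in E$, put $z_{N'+1}=0$ and
\begin{equation}\label{force}
a_n=\lambda_n^{-1}\big((1-\lambda_n\theta_n)Jz_n-Jz_{n+1}\big).
\end{equation}
These points form a \emph{block starting at $N$ with bound $C$} if, for $N\le n\le N'$:
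\begin{itemize}
\item[(B1)] there are numbers $F_n$ such that the triples $(z_n,a_n,F_n)$ and $(0,0,0)$ are pairwise compatible;
\item[(B2)] $\la z_n,Jz_N\ra\ge0$;
\item[(B3)] $\|Jz_n\|\le C$, $\|a_n\|\le C$ and $\|Jz_N\|\le C\lambda_{N-1}$.
\end{itemize}
The \emph{height} of the block is $\max_n\|Jz_n\|$.
\end{itemize}
\end{definition}

A reference function for $(\lambda_n,\theta_n)$ is also one for $(\gamma\lambda_n,\theta_n)$. The next lemma is the only place where mixing is used.

\begin{lemma}\label{glue}
Let $E$ be mixing, let $g$ be a reference function and let $C\ge1$. Suppose that for each rational $\gamma\in(0,1]$ there is $h_\gamma>0$ with the following property: for infinitely many $N$, the parameters $(\gamma\lambda_n,\theta_n)$ have a block starting at $N$ with bound $C$ and height at least $h_\gamma$. Then there is a convex, Lipschitz and G\^ateaux differentiable $f:E\to\R$ such that $A=\nabla f+\nabla g$ belongs to $\M$, $A0=0$, and $A$ defeats the parameters.
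\end{lemma}

\begin{proof}
The value of $\theta_1$ plays no role in \eqref{scheme}, so we take $\theta_1=0$. Let $\theta^*=\max_n\theta_n<1$.

{\bf Part 1:} Placing the blocks. For each $\gamma$, select infinitely many of the given blocks, on disjoint intervals not containing $1$. For every remaining index $n$, take any $z_n$ with $\|Jz_n\|=\gamma\min\{\lambda_{n-1},\lambda_n\}$. This is a one-point block with $F_n=g(z_n)+(1-\theta_n)\|z_n\|^p$, because
\[
\la z_n,a_n-\nabla g(z_n)\ra>\Big(\frac1{\gamma\lambda_n}-\theta_n-\nu_0\Big)\|z_n\|^p\ge(1-\theta_n)\|z_n\|^p .
\]
The countable set of pairs $i=(\gamma,n)$ is now partitioned into finite sets $I$, each of which carries a block. Put
\[
\hat b_i=a_i-\nabla g(z_i),\qquad f_i=F_i-g(z_i),\qquad c_i=\la z_i,\hat b_i\ra-f_i .
\]
By (B1),
\begin{equation}\label{gap0}
f_i>0,\qquad c_i>0,\qquad f_i>\la z_i,\hat b_j\ra-c_j\quad(i,j\in I,\ i\ne j).
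\end{equation}
Moreover $f_i=\|z_i\|^p$ for $i=(\gamma,1)$. If $I$ starts at $(\gamma,N)$, let $\Phi_I$ consist of the functionals $\hat b_i$ $(i\in I)$, $Jz_{\gamma,N}$ and $Jz_{\gamma,N}/(\gamma\lambda_{N-1})$. By (B3), the sets $\Phi_I$ and the numbers $c_i$ are uniformly bounded.

Let $\delta_I>0$ be small numbers, each depending only on the block $I$ and on $\theta^*$. Enumerate the blocks as $I_1,I_2,\dots$. We choose isometries $U_I$ successively from the mixing sequence so that, with $V_I=(U_I^{-1})^*$,
\begin{equation}\label{orth}
|\la U_Iz_i,V_{I'}\phi\ra|\le\delta_I\qquad(I\ne I',\ i\in I,\ \phi\in\Phi_{I'}).
\end{equation}
At each stage this imposes finitely many conditions, and they hold for all late members of the sequence.

We can also arrange that
\begin{equation}\label{wnull}
\max_{\phi\in\Phi_{I_k}}|\la x,V_{I_k}\phi\ra|\to0\qquad\mbox{for every }x\in E .
\end{equation}
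Indeed, the closed span $Y$ of all functionals $(U_k^{-1})^*\phi$, $\phi\in\bigcup_I\Phi_I$, is separable and reflexive. So there are $\xi_l\in E$ whose restrictions to $Y$ are dense in $Y^*$. It is enough to require $|\la\xi_l,V_{I_k}\phi\ra|\le1/k$ for $l\le k$ and $\phi\in\Phi_{I_k}$.

For $i=(\gamma,n)\in I$, define $x_i=U_Iz_i$ and
\begin{equation}\label{slope}
b_i=V_I\hat b_i+\theta_nJx_{\gamma,1}-\chi_i\,\frac{Jx_{\gamma,n+1}}{\gamma\lambda_n},\qquad \ell_i(x)=\la x,b_i\ra-c_i ,
\end{equation}
where $\chi_i=1$ if $i$ is the last index of $I$, and $\chi_i=0$ otherwise. We have $JU_I=V_IJ$ and $\nabla g\circ U_I=V_I\nabla g$. So $(x_{\gamma,n})_n$ is a $\gamma$-orbit of $\nabla f+\nabla g$ provided that $\nabla f(x_i)=b_i$ for all $i$. The $b_i$ are bounded. By \eqref{wnull} and $\theta_n\to0$, the family $(\la x,b_i\ra)_i$ belongs to $c_0$ for every $x\in E$.

{\bf Part 2:} Each $\ell_i$ dominates at $x_i$. Let $i\in I$. Each of the three terms of $b_j$ comes from one block. By \eqref{orth}, a term from a block other than $I$ is at most $\delta_I$ in absolute value at $x_i$. If $j\in I$, it follows (using $\theta_1=0$) that $\ell_j(x_i)$ differs from $\la z_i,\hat b_j\ra-c_j$ by at most $2\delta_I$.

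Let $j\notin I$. If the third term of $b_j$ comes from $I$, its contribution at $x_i$ is nonpositive by (B2). If the second term comes from $I$, then $i=(\gamma,1)$ and the contribution is at most $\theta^*f_i$. Hence $\ell_j(x_i)\le\theta^*f_i+3\delta_I$. In view of \eqref{gap0}, a sufficiently small choice of $\delta_I$ gives numbers $\eps_i\in(0,1]$ with
\begin{equation}\label{gap}
\ell_i(x_i)-\eps_i\ge\max\Big\{0,\ \sup_{j\ne i}\ell_j(x_i)\Big\}.
\end{equation}

{\bf Part 3:} Smoothing. Let $\Delta=\{\pi\in\ell_1:\pi_i\ge0,\ \sum\pi_i\le1\}$ and
\[
f(x)=\max_{\pi\in\Delta}\sum_i\big(\pi_i\ell_i(x)-\tfrac12\eps_i\pi_i^2\big).
\]
The set $\Delta$ is weak$^*$ compact. The sum is strictly concave in $\pi$. It is weak$^*$ upper semicontinuous because $(\la x,b_i\ra)_i\in c_0$ and $c_i>0$. So there is a unique maximizer $\pi(x)$.

If $y_k\to x$, the corresponding sums converge uniformly on $\Delta$, and hence $\pi(y_k)\to\pi(x)$ weak$^*$. Thus $x\mapsto\sum\pi_i(x)b_i$ is a norm-to-weak continuous selection of the subdifferential of the convex Lipschitz function $f$. Consequently $f$ is G\^ateaux differentiable with this gradient. By \eqref{gap}, the sum at $x_i$ is at most $\ell_i(x_i)-\eps_i(1-\pi_i+\pi_i^2/2)\le\ell_i(x_i)-\eps_i/2$. This value is attained when $\pi_i=1$, so $\nabla f(x_i)=b_i$.

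The mapping $A=\nabla(f+g)$ is bounded and monotone, and $A0=0$ because $f+g\ge0$ vanishes at $0$. Minimizing $\frac1p\|x\|^p+t(f+g)(x)-\la x,v\ra$ shows that $J+tA$ is onto. Finally, each orbit $(x_{\gamma,n})_n$ is bounded and starts in the unit ball. By (B3) the first points of its blocks tend to $0$, while $\limsup_n\|Jx_{\gamma,n}\|\ge h_\gamma$.
\end{proof}

Our blocks will end with a descent along a ray. The next lemma completes such a descent in finitely many steps.

\begin{lemma}\label{close}
Let $\|y\|=1$, $\mu>0$ and
\[
T_\eps(r)=\big(ry,\ (\mu r^{p-1}+\eps)Jy,\ \tfrac\mu pr^p+\eps r\big).
\]
Let $z_n$, $n\ge N$, be distinct nonzero points, and define $a_n$ by \eqref{force}. Suppose that for some $N_2\ge N$ and $r_*>0$ we have $z_{N_2}=r_*y$ and
\[
Jz_{n+1}=\big(1-\lambda_n(\mu+\theta_n)\big)Jz_n,\qquad\lambda_n(\mu+\theta_n)<1\qquad(n\ge N_2).
\]
Suppose also that there are numbers $F_n$ such that, among the triples $(z_n,a_n,F_n)$ with $N\le n<N_2$ and $T_0(r)$ with $0\le r\le r_*$, any two with different first entries are compatible. Then $z_N,\dots,z_{N_2}$ can be followed by finitely many points of the open segment $(0,z_{N_2})$ so that {\rm(B1)} holds and $\|a_n\|\le\mu\|Jz_{N_2}\|+1$ for $n\ge N_2$.
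\end{lemma}

\begin{proof}
To each $n\ge N_2$ attach the triple $T_0(\|z_n\|)$, whose second entry is $a_n$. Since $z_n\to0$, there is $N_3>N_2$ such that $\|z_{N_3}\|<\|z_n\|$ for $N\le n<N_3$. By continuity and compactness, for all small $\eps>0$ these finitely many triples are compatible with $T_\eps(r)$ for every $r\in[0,\|z_{N_3}\|]$. The triples $T_\eps(r)$ with $0<r\le r_*$ are compatible with each other and with $(0,0,0)$, because in \eqref{comp} the terms containing $\eps$ either cancel or increase the left side.

Put $s_{N_3}=\|Jz_{N_3}\|$ and $s_{n+1}=(1-\lambda_n(\mu+\theta_n))s_n-\eps\lambda_n$. Then $s_n=P_ns_{N_3}-\eps Q_n$, where $P_n$ and $Q_n$ do not depend on $\eps$, $0<P_n\to0$ and $Q_n\ge(1-P_n)/(\mu+1)$. For large $N'$, the number $\eps=P_{N'+1}s_{N_3}/Q_{N'+1}$ is as small as we wish and gives $s_{N'+1}=0$. The earlier $s_n$ are positive and decreasing, since a nonpositive term is followed only by negative ones. For $N_3\le n\le N'$, redefine $z_n$ by $Jz_n=s_nJy$ and attach the triple $T_\eps(\|z_n\|)$.
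\end{proof}

\begin{lemma}\label{ridge}
For $0<\tau\le1/6$ there are $v,w\in E^*$ with $\|v\|=1$, $\|w\|\le6$ and $\|v+uw\|\ge1$ for all $u\in\R$, such that the unit vector $y(u)\in E$ at which $v+uw$ attains its norm has the following properties:
\begin{itemize}
\item[(i)] $u\mapsto\la y(u),w\ra$ is continuous and nondecreasing, and vanishes at $0$;
\item[(ii)] $|\la y(u),w\ra|\ge\rho(\tau)/(2\tau)$ for $|u|\ge\tau$;
\item[(iii)] $1-6|u|\le\la y(u),v\ra\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose unit functionals $v_0,w_0$ such that $n_\pm=\|v_0\pm\tau w_0\|$ satisfy $n_++n_-\ge2+\rho(\tau)$. The unit functionals $v_\pm=(v_0\pm\tau w_0)/n_\pm$ are at most $4\tau$ apart, and the segment joining them contains $2v_0/(n_++n_-)$. So its point $\bar v$ of least norm satisfies
\[
\tfrac23\le1-2\tau\le\|\bar v\|\le(1+\rho(\tau)/2)^{-1}.
\]
This point is interior to the segment, and therefore has least norm on the whole line. Put $v=\bar v/\|\bar v\|$, $w=(v_+-v_-)/(\tau\|\bar v\|)$ and $\psi(u)=\|v+uw\|$. Then $\psi\ge\psi(0)=1$ and $\psi(\pm\tau)\ge1/\|\bar v\|\ge1+\rho(\tau)/2$. Since $E^*$ is smooth, the convex function $\psi$ is differentiable, with $\psi'(u)=\la y(u),w\ra$. This gives (i) and (ii). Finally $\la y(u),v\ra=\psi(u)-u\psi'(u)$, which gives (iii).
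\end{proof}

The main construction is a zigzag across the edge of a maximum of two linear functions, in the spirit of Wolfe's example \cite{Wo}.

\begin{lemma}\label{wedge}
Let $\mu,\sigma\in(0,1]$, and let the reference function be $g=\frac\nu p\|\cdot\|^p$ with $0\le\nu<\mu$. Let $N\ge2$, and suppose that $\lambda_n\le\lambda_{N-1}\le\sigma/50$ and $\theta_n\le\mu$ for all $n\ge N$. Put $\mu_n=\mu+\theta_n$ and let
\begin{equation}\label{tn}
0<t_N\le\lambda_{N-1},\qquad t_{n+1}=(1-\lambda_n\mu_n)t_n-\lambda_n\sgn t_n .
\end{equation}
Suppose that $|t_n|\ge\tau>0$ for $N\le n\le N_1$ and that $\rho(\tau)\ge3\sigma\mu\tau$. Then there is a block starting at $N$ with bound $32$ and height at least
\[
\frac\sigma2\Big(1-\exp\Big(-2\mu\sum_{n=N}^{N_1}\lambda_n\Big)\Big).
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\lambda_{N-1}$. Then $|t_n|\le\Lambda$ for all $n$. Since $\sum\lambda_n=\infty$, the sequence $t_n$ is neither eventually positive nor eventually negative. After a change of sign we have $|t_{n+1}|\le\lambda_n$. Hence $\liminf|t_n|=0$.

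Take $s_N\in[24\Lambda,25\Lambda]$ and let
\[
s_{n+1}=(1-\lambda_n\mu_n)s_n+\sigma\mu\lambda_n .
\]
The $s_n$ are affine functions of $s_N$ with different slopes, so we can choose $s_N$ to make them all distinct. Each $s_{n+1}$ is a convex combination of $s_n$ and $\sigma\mu/\mu_n\in[\sigma/2,\sigma]$. Hence $s_N\le s_n\le\sigma$, and $u_n=t_n/s_n$ satisfies $|u_n|\le1/24$ and $\liminf|u_n|=0$. Also $\sigma/2-s_{n+1}\le(1-2\mu\lambda_n)(\sigma/2-s_n)$, so $s_{N_1+1}$ is at least the stated height.

Take $v,w,y(u)$ from Lemma \ref{ridge} and put
\[
G(x)=\max\big\{0,\ |\la x,w\ra|-\sigma\mu\la x,v\ra\big\},\qquad F=G+\tfrac\mu p\|\cdot\|^p .
\]
Then $G(y(u))=0$ for $u$ near $0$, and $G(y(u))>0$ for $|u|\ge\tau$. So there is a first index $N_2$ with $G(y(u_{N_2}))=0$, and $N_2>N_1$. Define
\[
Jz_n=s_nv+t_nw\quad(N\le n\le N_2),\qquad Jz_{n+1}=(1-\lambda_n\mu_n)Jz_n\quad(n\ge N_2).
\]
These points are distinct: the $s_n$ are distinct, and $G(z_n)>0$ exactly when $n<N_2$. For $n<N_2$, the number $\la z_n,w\ra$ is nonzero and has the sign of $t_n$. So \eqref{force} gives
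\[
a_n=\mu Jz_n+(\sgn t_n)w-\sigma\mu v\in\partial F(z_n).
\]
The function $G\ge0$ vanishes on the ray through $y=y(u_{N_2})$. Hence each $T_0(r)$ also has the form $(z,a,F(z))$ with $a\in\partial F(z)$. Since $F-g$ is strictly convex, any two such triples with different first entries are compatible. Lemma \ref{close} now gives (B1).

For (B2), Lemma \ref{ridge} gives $\la y(u_n),v+u_Nw\ra\ge\frac34-\frac14$. Condition (B3) and the height follow from $s_n\le\|Jz_n\|\le\frac54s_n$ for $n\le N_2$.
\end{proof}

\begin{lemma}\label{quant}
Let $E$ be mixing and let $\lambda_n$ be nonincreasing. Suppose that there is $K\ge1$ such that for infinitely many $N$ one can find $\mu\in(0,1]$ with
\begin{itemize}
\item[(i)] $\theta_n\le\mu$ for all $n\ge N$, and $\mu\lambda_N\le K\rho(\lambda_N)$;
\item[(ii)] $\lambda_n-\lambda_{n+1}\le K\mu\lambda_n^2$ whenever $n\ge N$ and $K\mu\sum_{i=N}^n\lambda_i\le1$.
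\end{itemize}
Then the parameters are defeated by some $A\in\M$ which is the gradient of a convex Lipschitz function.
\end{lemma}

\begin{proof}
We apply Lemma \ref{glue} with $g=0$ and $C=32$. By Lemma \ref{Fig}, the hypotheses hold for $\gamma\lambda_n$ with $LK/\gamma$ in place of $K$. So it suffices to construct blocks for $\gamma=1$ whose height is bounded below in terms of $K$.

Take a large $N$ as in the statement, and put $\tau=\lambda_N/4$ and $\sigma=1/(12LK)$. Then $\rho(\tau)\ge\rho(\lambda_N)/(16L)\ge3\sigma\mu\tau$. Let $S_n=\mu\sum_{i=N}^{n-1}\lambda_i$, and let $N_1$ be the last $n$ with $S_n\le1/(24K)$. By (ii),
\[
\lambda_N-\lambda_n\le K\lambda_NS_n\le\lambda_N/24\qquad(N\le n\le N_1).
\]
Start \eqref{tn} at $t_N=\lambda_N/2$ and put $d_n=|t_n|-\lambda_n/2$. We claim that $|d_n|\le3K\lambda_NS_n$ for $N\le n\le N_1$. This holds for $n=N$. If it holds for $n$, then $|d_n|\le\lambda_N/8$, and so $\tau\le|t_n|\le\lambda_n$. Therefore $|t_{n+1}|=\lambda_n-(1-\lambda_n\mu_n)|t_n|$, that is,
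\[
d_{n+1}=-d_n+\tfrac12(\lambda_n-\lambda_{n+1})+\lambda_n\mu_n|t_n| .
\]
For $n<N_1$ the last two terms total at most $3K\lambda_N\mu\lambda_n$, which proves the claim. Lemma \ref{wedge} now gives a block of height at least $\frac\sigma2(1-e^{-1/(12K)})$.
\end{proof}

To obtain strong monotonicity we need an invariant reference function. We combine the supremum over the isometry group, as in \cite{BFGM}, with the averaging method of John and Zizler \cite{JZ}.

\begin{lemma}\label{inv}
If $E$ has an equivalent $m$-uniformly convex norm, then there is a nonnegative, continuous, convex, G\^ateaux differentiable and $m$-homogeneous function $g_0$ on $E$ which is invariant under all surjective linear isometries and whose gradient is strongly monotone of order $m$.
\end{lemma}

\begin{proof}
Let $m'=m/(m-1)$. For a continuous convex $\phi$ with Fenchel conjugate $\phi^*$, the identity $\la x,v+w\ra+\la y,v-w\ra=\la x+y,v\ra+\la x-y,w\ra$ shows that
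\begin{equation}\label{uc}
\phi(x)+\phi(y)-2\phi\big(\tfrac{x+y}2\big)\ge c\|x-y\|^m\qquad(x,y\in E)
\end{equation}
holds for some $c>0$ if and only if, for some $C$,
\begin{equation}\label{us}
\phi^*(v+w)+\phi^*(v-w)\le2\phi^*(v)+C\|w\|^{m'}\qquad(v,w\in E^*).
\end{equation}
Let $|\cdot|$ be the equivalent norm, and let $g_1(x)=\sup_U|Ux|^m$, where $U$ runs over the surjective linear isometries of $E$. This function is invariant, and it satisfies \eqref{uc} by Lemma \ref{Xu}. So $h_k=(\|\cdot\|^m+g_1/k)^*$ satisfies \eqref{us} with some constant $C_k$. The function $h=\sum_k2^{-k}(1+C_k)^{-1}h_k$ is $m'$-homogeneous, is comparable to $\|\cdot\|^{m'}$ and satisfies \eqref{us}.

It is also strictly convex. If it were affine on a segment, so would be each $h_k$, and so would their pointwise limit, which is a positive multiple of the strictly convex function $\|\cdot\|^{m'}$ on $E^*$. Hence $g_0=h^*$ is G\^ateaux differentiable. It is invariant and $m$-homogeneous, and it satisfies \eqref{uc}, which implies the strong monotonicity of its gradient.
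\end{proof}

\begin{theorem}\label{T1}
Let $E$ be a reflexive, smooth, strictly convex and mixing real Banach space, and let $(\lambda_n,\theta_n)$ be parameters.
\begin{itemize}
\item[(a)] The parameters solve every $A\in\cS_J$ if and only if $E$ is uniformly convex.
\item[(b)] Suppose that $E$ has an equivalent $m$-uniformly convex norm and that $\lambda_n\asymp n^{-a}$ for some $a\in(0,1)$. Then the parameters solve every $A\in\cS_m$ if and only if the given norm of $E$ is uniformly convex.
\end{itemize}
In each case, if $E$ is not uniformly convex, the parameters are defeated by a member of the class which is the gradient of a convex function.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{suff}(a). Suppose that $E$ is not uniformly convex. Then there is $\beta\in(0,1)$ such that $\rho(\tau)\ge3\beta\tau$ for all $\tau>0$. We verify the hypothesis of Lemma \ref{glue}. Fix $\gamma$ and write $\lambda_n$ for $\gamma\lambda_n$. The reference functions and the bounds below do not depend on $\gamma$.

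{\bf Part 1:} Proof of (a). Take $g=\frac\nu p\|\cdot\|^p$ with $\nu\in(0,1)$ so small that $g$ is a reference function. Since $\lambda_n\to0$, there are infinitely many $N$ such that $\lambda_n\le\lambda_{N-1}\le\beta/50$ for all $n\ge N$. Take $\mu=1$ and $\sigma=\beta$, and choose $N_1$ with $\sum_{n=N}^{N_1}\lambda_n\ge1$.

For each pattern of signs in \eqref{tn}, $t_n$ is a nonconstant affine function of $t_N$. So we can choose $t_N$ such that $\tau=\min_{N\le n\le N_1}|t_n|$ is positive. Lemma \ref{wedge} gives a block with bound $32$ and height at least $\beta/4$. Lemma \ref{glue} then gives a mapping $A=\nabla f+\nu J\in\cS_J$ which defeats the parameters.

{\bf Part 2:} Proof of (b). Take $g=\nu g_0$, with $g_0$ from Lemma \ref{inv}. Since $m\ge p$ and $\|\nabla g_0(z)\|=O(\|z\|^{m-1})$, we can choose $\nu>0$ so small that $g$ is a reference function and the following hold:
\begin{gather}
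r\mapsto r^p/p-g(ry)\ \mbox{ is strictly convex on $[0,1]$ whenever }\|y\|=1;\label{g1}\\
g(z')-g(z)-\la z'-z,\nabla g(z)\ra\le\frac{\|z\|^p+\|z'\|^p}{4q}\qquad(\|z\|,\|z'\|\le1).\label{g2}
\end{gather}

Let $N$ be large, $\Lambda=\max_{N-1\le n\le2N}\lambda_n$ and $\tau=6\Lambda/\beta$. With the notation of Lemma \ref{ridge}, put
\[
y^\pm=y(\pm\tau),\qquad v^\pm=Jy^\pm=\frac{v\pm\tau w}{\|v\pm\tau w\|},\qquad\kappa_\pm=1-\la y^\pm,v^\mp\ra .
\]
That lemma gives $\la y^\pm,v\mp\tau w\ra\le1-\rho(\tau)/2$. Hence
\[
6\Lambda\le\kappa_\pm\le\|v^+-v^-\|\le24\tau\le\tfrac12 .
\]
Let $\mu_+=1$ and $\mu_-\in[3,4]$. The points $Jz_n=s_nv^\pm$ will alternate between the two rays, beginning with $Jz_N=\lambda_{N-1}v^+$. If $Jz_n=s_nv^\pm$, we put $Jz_{n+1}=s_{n+1}v^\mp$, where
\[
s_{n+1}=\frac{1-\lambda_n(\mu_\pm+\theta_n)}{1-\kappa_\pm}\,s_n .
\]
For $n\le2N$, the ratio $s_{n+1}/s_n$ lies in $[1+\Lambda,2]$. Let $N_2$ be the first index on the ray of $v^+$ with $s_{N_2}\ge1/4$. Since $\lambda_{N-1}(1+\Lambda)^{N-1}\to\infty$, we have $N_2\le2N$ and $s_{N_2}\le1$. For $n\ge N_2$ we stay on this ray and put $Jz_{n+1}=(1-\lambda_n(1+\theta_n))Jz_n$.

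For fixed $i<N_2\le n$ with $z_i$ on the ray of $y^+$, the ratio $\|Jz_n\|/\|Jz_i\|$ is a strictly decreasing function of $\mu_-$. By avoiding countably many values of $\mu_-$, we make all the points distinct. For $n<N_2$, \eqref{force} becomes
\[
a_n=\mu_\pm Jz_n+\frac{s_{n+1}}{\lambda_n}\big((1-\kappa_\pm)v^\pm-v^\mp\big).
\]
Therefore
\begin{equation}\label{two}
\la y^\pm,a_n\ra=\mu_\pm s_n,\qquad\la y^\mp,a_n\ra\le0,\qquad\|a_n\|\le4+48\tau/\lambda_n .
\end{equation}
The middle inequality follows from \eqref{force}, since $s_{n+1}\ge s_n$. The ratio $\tau/\lambda_n$ is bounded independently of $N$ and $\gamma$.

Put $F_n=\frac{\mu_\pm}p\|z_n\|^p$. We check the hypothesis of Lemma \ref{close} with $y=y^+$ and $\mu=1$. For two different points on the same closed ray, \eqref{comp} follows from \eqref{g1} and the first equality in \eqref{two}. For $z=ry^+$ and $z'=r'y^-$ with $r,r'>0$, we have $\la y^-,a\ra\le r^{p-1}$. By Young's inequality and $2^{p-1}\le2$, the left side of \eqref{comp} is at least
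\[
\frac{3r'^p}p+\frac{r^p}q-r'r^{p-1}\ge\frac{r'^p}p+\frac{r^p}{2q}.
\]
For $z=ry^-$ and $z'=r'y^+$, it is at least $r'^p/p+3r^p/q$, by \eqref{two}. In both cases \eqref{comp} follows from \eqref{g2}.

Thus Lemma \ref{close} gives (B1). Condition (B2) holds because $\kappa_-<1$, and (B3) holds with a fixed bound by \eqref{two}. The height is at least $1/4$. Lemma \ref{glue} gives a mapping $A=\nabla f+\nu\nabla g_0\in\cS_m$ which defeats the parameters.
\end{proof}

\begin{theorem}\label{T2}
Let $E$ be a reflexive, smooth, strictly convex and mixing real Banach space. The following are equivalent:
\begin{itemize}
\item[(i)] all parameters satisfying \eqref{AM} solve every $A\in\M$;
\item[(ii)] $E$ is $2$-uniformly convex.
\end{itemize}
If {\rm(ii)} fails, some parameters satisfying \eqref{AM}, with $\lambda_n$ nonincreasing, are defeated by a member of $\M$ which is the gradient of a convex Lipschitz function.
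\end{theorem}

\begin{proof}
Under (ii) and \eqref{AM} we have $\sum\rho(\lambda_n)<\infty$, so Lemma \ref{suff}(b) applies.

If (ii) fails, choose $\tau_k\downarrow0$ in $(0,1)$ with $\rho(\tau_k)\ge2^k\tau_k^2$. Divide $\N$ into consecutive intervals $I_k$ of length $2\lceil k/\rho(\tau_k)\rceil$. Put $\theta_0=1$ and
\[
\lambda_n=\tau_k,\qquad\frac1{\theta_n}=\frac1{\theta_{n-1}}+\frac{\lambda_n}k\qquad(n\in I_k).
\]
Then $\sum\lambda_n=\infty$ and $\sum\lambda_n^2\le\sum2(k+1)2^{-k}<\infty$. On each half of $I_k$, the number $1/\theta_n$ increases by at least $\tau_k/\rho(\tau_k)\ge1$, so $\theta_n\downarrow0$. Since $\theta_n\ge(1+\lambda_1+\dots+\lambda_n)^{-1}$, we have $\sum\lambda_n\theta_n=\infty$. Finally, for $n\in I_k$,
\[
\frac{\theta_{n-1}/\theta_n-1}{\lambda_n\theta_n}=\frac{\theta_{n-1}}{k\theta_n}\le\frac2k .
\]
Thus \eqref{AM} holds.

For $k\ge2$, let $N$ be the first index of the second half of $I_k$, and let $\mu=\rho(\tau_k)/\tau_k$. Then $\theta_n\le\mu$ for $n\ge N$, and $\mu\lambda_N=\rho(\lambda_N)$. On this half the steps are constant, and their sum is at least $k/\mu$. So Lemma \ref{quant} applies with $K=1$.
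\end{proof}

\begin{theorem}\label{T3}
Let $E$ be a reflexive, smooth, strictly convex and mixing real Banach space. Let $(\lambda_n,\theta_n)$ be nonincreasing parameters such that
\[
\sum\lambda_n\theta_n=\infty,\qquad\lambda_n-\lambda_{n+1}=O(\lambda_n^2\theta_n).
\]
Then they solve every $A\in\M$ if and only if
\begin{equation}\label{crit}
\lim_{n\to\infty}\frac{\rho_{E^*}(\lambda_n)}{\lambda_n\theta_n}=0 .
\end{equation}
If \eqref{crit} fails, they are defeated by a member of $\M$ which is the gradient of a convex Lipschitz function.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{suff}(b). If \eqref{crit} fails, there is $K\ge1$ such that $\lambda_N\theta_N\le K\rho(\lambda_N)$ for infinitely many $N$, and $\lambda_n-\lambda_{n+1}\le K\lambda_n^2\theta_n$ for all $n$. Apply Lemma \ref{quant} with $\mu=\theta_N$.
\end{proof}

We now show that mixing cannot be omitted from Theorem \ref{T1}(b). Let $|\cdot|$ be the norm of $\ell_2$, and let $B$ be the diagonal operator $Be_j=e_j/j$. Let $X$ be $\ell_2$ with the equivalent norm whose dual norm is
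\[
\|v\|=|v|+|Bv| .
\]

\begin{theorem}\label{T4}
The space $X$ is uniformly smooth and strictly convex, but not uniformly convex. Any parameters solve every bounded strongly monotone mapping $A:X\to X^*$ which has a zero. In $\ell_2(X)$, any parameters with $\lambda_n\asymp n^{-a}$, $0<a<1$, are defeated by a member of $\cS_2$.
\end{theorem}

\begin{proof}
The dual norm is uniformly convex, being the sum of a Hilbert norm and a continuous seminorm. It is smooth because $B$ is injective. It is not uniformly smooth, since $\|e_j\pm te_1\|\to\sqrt{1+t^2}+|t|$ as $j\to\infty$. This proves the first assertion. The last assertion follows from Theorem \ref{T1}(b).

Let $A:X\to X^*$ be bounded and strongly monotone, with zero $z$, and let $\|x_1\|\le R$. Write $v_n=Jx_n$, $l_n=\gamma\lambda_n$ and $u_n=Ax_n+\theta_n(v_n-v_1)$, so that $v_{n+1}=v_n-l_nu_n$. We have
\begin{equation}\label{Jinv}
J^{-1}v=\|v\|^{q-1}\Big(\frac v{|v|}+B\frac{Bv}{|Bv|}\Big)\qquad(v\ne0).
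\end{equation}
We use two Lyapunov functions,
\[
V(v)=D(z,J^{-1}v),\qquad V_0(v)=\tfrac1q|v|^q+\tfrac1p\|z\|^p .
\]
Fix $\eps\in(0,1]$ and $M\ge4$, and let $\Omega=\{v:\eps\le V(v)\le M\}$. This set is bounded, and $u_n$ is bounded while $V(v_n)\le M$.

{\bf Part 1:} Three estimates. By convexity, $V(v_{n+1})-V(v_n)\le-l_n\la x_{n+1}-z,u_n\ra$. For $v_n\in\Omega$, the number $\la x_n-z,Ax_n\ra$ is bounded away from zero. By \eqref{Jinv}, $J^{-1}$ is small near $0$, and it is Lipschitz on bounded sets on which $|Bv|$ is bounded away from zero. Hence there are $c,\delta>0$ such that, for every $\sigma>0$,
\begin{equation}\label{e1}
V(v_{n+1})\le V(v_n)-cl_n\quad\mbox{if }v_n\in\Omega\setminus Z_\sigma,\qquad Z_\sigma=\{v:|v|\ge2\delta,\ |Bv|\le\sigma\},
\end{equation}
provided that $l_n$ and $\theta_n$ are small enough in terms of $\sigma$.

Next let $w_k\in\Omega$, $|w_k|\ge\delta$ and $Bw_k\to0$. Then $w_k\rightharpoonup0$. By \eqref{Jinv}, $\xi_k=J^{-1}w_k$ has the form $\alpha_kw_k+y_k$, where the $\alpha_k$ lie in a compact subset of $(0,\infty)$ and the $y_k$ lie in a compact set. Along a subsequence with $y_k\to y$,
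\[
\eta\|\xi_k-y\|^m\le\la\xi_k-y,A\xi_k-Ay\ra=\alpha_k\la w_k,A\xi_k\ra+o(1).
\]
Thus $\liminf\la w_k,A\xi_k\ra>0$. The gradient $|v|^{q-2}v$ of $V_0$ is Lipschitz on bounded sets. So, after decreasing $c$, there is $\sigma_0>0$ such that
\begin{equation}\label{e2}
V_0(v_{n+1})\le V_0(v_n)-cl_n\quad\mbox{if }v_n\in\Omega,\ |v_n|\ge\delta,\ |Bv_n|\le\sigma_0,
\end{equation}
provided that $l_n$ and $\theta_n$ are small enough. Finally, a bounded sequence with $Bw_k\to0$ is weakly null, and so
\begin{equation}\label{e3}
|V-V_0|\le\omega(\sigma)\ \mbox{ on }\Omega\cap Z_\sigma,\qquad\mbox{where }\omega(\sigma)\to0\mbox{ as }\sigma\to0 .
\end{equation}

{\bf Part 2:} Convergence. Call $v_k,\dots,v_{k'}$ a \emph{run} if $T\le\sum_{n=k}^{k'-1}l_n\le2T$. Choose $T>0$ so small that, along a run starting with $V\le M-\eps$, the function $V$ varies by less than $\eps$ and the Euclidean diameter is less than $\min\{\delta,\sigma_0/2\}$. Then choose $\sigma\le\sigma_0/2$ with $\omega(\sigma)\le cT/4$.

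A run starting with $2\eps<V\le M-\eps$ stays in $\Omega$. We claim that it lowers $V$ by at least $cT/4$, if its $l_n$ and $\theta_n$ are small enough. If it misses $Z_\sigma$, use \eqref{e1}. Otherwise let $v_i$ and $v_j$ be its first and last points in $Z_\sigma$. Then \eqref{e2} applies throughout the run. Use \eqref{e1} before $i$ and from $j+1$ on, and use \eqref{e2} and \eqref{e3} between $i$ and $j$. This gives
\[
V(v_{k'})-V(v_k)\le-cT+2\omega(\sigma)+O(l_j),
\]
which proves the claim. A run starting with $V\le2\eps$ stays in $\{V\le3\eps\}$.

First take $\eps=1$ and $M=4+\sup_{\|x\|\le R}D(z,x)$. The $\theta_n$ are small enough from some index $n_0$ on. For small $\gamma$, the first $n_0$ steps raise $V$ by at most $1$, and all the $l_n$ are small enough. Dividing the rest of the orbit into runs, we get $V(v_n)\le M$ for all $n$.

Now fix such a $\gamma$. Apply the claim, with an arbitrary $\eps\in(0,1]$ and with $M+1$ in place of $M$, to a late part of the orbit. This gives $\limsup V(v_n)\le4\eps$, so $V(v_n)\to0$. Since $X^*$ is uniformly convex, Lemma \ref{Xu} in $X^*$ (it is valid for every exponent greater than $1$) gives $v_n\to Jz$. By \eqref{Jinv}, $J^{-1}$ is continuous, and hence $x_n\to z$.
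\end{proof}

\begin{corollary}\label{C1}
Let $E$ be reflexive, smooth, strictly convex and mixing. There exist parameters which solve every $A\in\M$ if and only if $E$ is uniformly convex.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{T1}(a). Conversely, choose $\tau_k\downarrow0$ in $(0,1)$ with $\rho(\tau_k)\le2^{-k}\tau_k$, and let $\lambda_n$ take the value $\tau_k$ exactly $\lceil1/\tau_k\rceil$ times. Then $\sum\lambda_n=\infty$ and $\sum\rho(\lambda_n)<\infty$. Apply Lemma \ref{suff}(b) with $\theta_n=(1+\lambda_1+\dots+\lambda_n)^{-1}$.
\end{proof}

\begin{corollary}
A nonzero reflexive, smooth and strictly convex real Banach space $Y$ is uniformly convex if and only if some parameters solve every member of $\M$ on $\ell_2(Y)$.
\end{corollary}

\begin{proof}
The space $\ell_2(Y)$ is reflexive, smooth, strictly convex and mixing. By Day's theorem \cite{Da}, it is uniformly convex exactly when $Y$ is.
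\end{proof}

\begin{corollary}\label{C3}
Let $E$ be reflexive, smooth, strictly convex and mixing. Let $\lambda_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$, where $a,b>0$ and $a+b\le1$. These parameters solve every $A\in\M$ if and only if $\rho_{E^*}(\tau)=o(\tau^{1+b/a})$ as $\tau\to0$.
\end{corollary}

\begin{proof}
Theorem \ref{T3} applies, and $\lambda_n\theta_n=\lambda_n^{1+b/a}$. Since $\rho$ is nondecreasing and $\lambda_{n+1}/\lambda_n\to1$, the condition along the sequence $\lambda_n$ is equivalent to the stated one.
\end{proof}

\begin{remark}
The prototype parameters proposed in \cite{AM} are those of Corollary \ref{C3} with $b<a$ and $a+b<1$. In $L_4[0,1]$ we have $\rho_{E^*}(\tau)\asymp\tau^{4/3}$. The choice $a=3/5$, $b=1/5$ satisfies \eqref{AM} and is defeated by the gradient of a convex Lipschitz function. This is a concrete counterexample to \cite[Corollary 3.7]{AM}. For strongly monotone mappings, Lemma \ref{suff}(a) confirms convergence in every smooth uniformly convex space, and Theorem \ref{T1}(b) shows that the result extends to no other smooth, strictly convex and superreflexive mixing space.
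\end{remark}

\begin{remark}
The following points are not settled here. Theorem \ref{T1}(a) covers all parameters, whereas Theorem \ref{T1}(b) is proved only for $\lambda_n\asymp n^{-a}$. In our examples one mapping serves for every rational $\gamma$, but the starting point depends on $\gamma$. The mappings are single-valued and norm-to-weak continuous, and we do not claim that they are norm continuous. Finally, Theorem \ref{T4} shows that without mixing the class of spaces in which the scheme converges for strongly monotone mappings is larger than the class of uniformly convex spaces. We have not characterized it.
\end{remark}

\end{document}
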